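# A Short Proof that the 2-Allocation p-Hub Median Problem is NP-Hard with Three Fixed Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the *uncapacitated 2-allocation p-hub median problem* (U2ApHMP), in which $p$ hubs are located and every node is allocated to exactly two of them. Mokhtar, Krishnamoorthy and Ernst proved that it is NP-hard even when the hubs are fixed, by a reduction from the single allocation problem. We give a short, self-contained proof whose only outside ingredient is the NP-hardness of vertex cover. The fixed-hub instances have three hubs, two nonzero distance values, unit demands and no fixed costs. Three is the smallest number of hubs for which the problem is hard, unless P = NP. The same argument applies to the $r$-allocation problem for all fixed $r$ and $p$ with $2\le r<p$.

**keywords:** Hub Location, p-Hub Median, Location-Allocation, NP-Hardness, Vertex Cover

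## 1 Introduction

In a hub network, the flow between two nodes is collected at a hub, transferred to a hub at a discount, and then delivered. Hub median problems ask for a cheapest network of this kind, and they differ in how many hubs a node may use. Yaman [10] interpolated between single and multiple allocation by allowing at most $r$ hubs per node. Mokhtar et al. [7] required exactly two, so that the network survives the loss of an access link. Their problem is U2ApHMP.

The complexity of these problems with fixed hubs has received some attention. Sohn and Park [9] showed that single allocation is NP-hard with three fixed hubs, although it is polynomially solvable with two. The three-hub problem includes the three-terminal cut problem of Dahlhaus et al. [3] as a special case. Ernst et al. [4] proved that single allocation to given hubs is also NP-hard under the centre objective.

For U2ApHMP, Mokhtar et al. [7, Theorem 2.1] proved NP-hardness, even with fixed hubs. We are not aware of another proof. They add a hub to a single allocation instance, position it so that two families of distance inequalities hold, and send it enough flow that every node spends one allocation on it. The hardness is then inherited from the theorem of Sohn and Park, and so this route needs at least four hubs.

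In this paper, we reduce from vertex cover directly. Each vertex of a 3-coloured graph becomes a node, and each colour becomes a hub. A node is near the hub of its own colour, but it sends flow to the other two hubs. It must therefore pay a small surcharge if it uses its near hub. Each edge is a demand that pays the same surcharge unless one of its ends uses its near hub. The least total surcharge is then proportional to the size of a minimum vertex cover. No auxiliary hub, large demand or earlier result on hub location is needed, and the argument works for $p=3$.

Some ingredients come from earlier work. The restriction of vertex cover to 3-coloured graphs uses the double subdivision of Poljak [8], which we reprove in a few lines. Steering an allocation by demands addressed to a hub is an idea from [7]. Benedito et al. [1] used vertex cover and the same subdivision for a hub centre problem, where the cover is the set of hubs to be opened. Lee et al. [6] reduced hypergraph vertex cover to a clustering problem of Crane et al. [2] in which each node receives a bounded number of colours, a restriction similar to $r$-allocation.

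In Section 2, we state the problem and prove the theorem. In Section 3, we extend it to $r$ allocations.

## 2 Problem Statement

An instance consists of a set of nodes $N$, an integer $p\ge 2$, distances $d_{ij}\ge0$ that satisfy the triangle inequality and have $d_{ii}=0$, and demands $W_{ij}\ge 0$. Opening a hub at $k$ costs $F_k\ge0$, and allocating node $i$ to hub $k$ costs $G_{ik}\ge0$. The collection, transfer and distribution coefficients are $\chi$, $\alpha$ and $\delta$.

### 2.1 Mathematical Formulation

A solution is a set $H\subseteq N$ of $p$ hubs together with a two-element set $S_i\subseteq H$ for every $i\in N$. The demand from $i$ to $j$ follows a cheapest path $i-k-l-j$ with $k\in S_i$ and $l\in S_j$, where $k=l$ is allowed. U2ApHMP asks to minimise

$$
\sum_{k\in H}F_k+\sum_{i\in N}\sum_{k\in S_i}G_{ik}+\sum_{i,j\in N}W_{ij}\min_{k\in S_i,\ l\in S_j}\bigl(\chi d_{ik}+\alpha d_{kl}+\delta d_{lj}\bigr).
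$$

This is formulation (1)–(8) of [7] with the flow variables set to their optimal values. In the *fixed-hub* version, $H$ is part of the input. Our proofs are unaffected if every hub is also required to be allocated to itself.

### 2.2 Complexity of U2ApHMP

A *vertex cover* of a graph $\Gamma$ is a set of vertices that meets every edge. Let $\tau(\Gamma)$ denote the least size of such a set. Computing $\tau$ is NP-hard (Karp [5]). We use the following classical restriction of this fact.

**Lemma 2.1** (Poljak [8]). *Computing $\tau(\Gamma)$ is NP-hard for graphs $\Gamma$ that are given with a proper 3-colouring.*

*Proof.* Take any graph $\Gamma_0$ with $m$ edges, and form $\Gamma$ by replacing each edge $uv$ with a path $u,a,b,v$ through two new vertices. Colour the old vertices $0$, and colour the new vertices of each path $1$ and $2$. It suffices to show that $\tau(\Gamma)=\tau(\Gamma_0)+m$.

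A cover of $\Gamma_0$ extends to a cover of $\Gamma$ with one new vertex per path: add $b$ if $u$ is in the cover, and $a$ otherwise. Conversely, a cover of $\Gamma$ contains $a$ or $b$ from each path. Whenever it contains both, replace $a$ by $u$. The resulting cover is no larger and contains exactly one new vertex from each path, so it also contains $u$ or $v$. Deleting its $m$ new vertices leaves a cover of $\Gamma_0$. □

**Theorem 2.2.** *U2ApHMP is NP-hard, both when the hubs are to be chosen and when they are fixed. For every fixed rational $\alpha\in(0,1]$, this holds with $p=3$, $\chi=\delta=1$, $G=0$, demands in $\{0,1\}$, and symmetric distances in $\{2-\alpha,\,2\}$ between distinct nodes. When the hubs are fixed, one may also take $F=0$.*

*Proof.* Let $\Gamma=(V,E)$ have a proper colouring $t:V\to\{0,1,2\}$, with colours added modulo 3. Take the three colours as the fixed hub set $H$, let $N=V\cup H$, and set $F=G=0$ and $\chi=\delta=1$. Call $t(v)$ the *near* hub of the vertex $v$, and call the other two hubs its *far* hubs.

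Each vertex is at distance $2-\alpha$ from its near hub. All other pairs of distinct nodes are at distance $2$. These values lie in $[1,2]$, so the triangle inequality holds. The only nonzero demands are:

- one unit from each vertex to each of its two far hubs;
- one unit from $u$ to $v$ for each edge $uv$, whose ends we name so that $t(v)=t(u)+1$.

We show that the optimal cost is

$$
K+\alpha\,\tau(\Gamma),\qquad\text{where } K=4|V|+(4-\alpha)|E|. \tag{1}
$$

*Lower bound.* Consider any allocation. Let $X$ be the set of vertices that are not allocated to both of their far hubs, and let $Y$ be the set of edges with no end in $X$. Adding one end of each edge of $Y$ to $X$ gives a vertex cover, so $|X|+|Y|\ge\tau(\Gamma)$.

A path $v-k-l-h$ from a vertex to a far hub costs at least $2$ if $k=h$. If $k\ne h$, then one of its last two links joins distinct hubs, and it costs at least $(2-\alpha)+2\alpha=2+\alpha$. Hence the two demands from $v$ to its far hubs together cost at least $4$, and at least $4+\alpha$ if $v\in X$.

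A path $u-k-l-v$ for an edge costs at least $2(2-\alpha)+2\alpha=4$ if $k\ne l$. If $k=l$, it costs at least $4-\alpha$, because $u$ and $v$ have different near hubs. If $uv\in Y$, then both ends are allocated only to far hubs, and the path costs at least $4$.

The total cost is therefore at least $K+\alpha(|X|+|Y|)\ge K+\alpha\,\tau(\Gamma)$.

*Upper bound.* Let $C$ be a minimum vertex cover. Allocate each hub to itself and to any other hub, and set

$$
S_v=\begin{cases}\{t(v)+1,\ t(v)\} & \text{if } v\in C,\\[2pt] \{t(v)+1,\ t(v)+2\} & \text{if } v\notin C.\end{cases}
$$

A vertex outside $C$ reaches both far hubs directly, at total cost $4$. A vertex in $C$ reaches one directly and the other through its near hub, at total cost $2+(2-\alpha)+2\alpha=4+\alpha$.

Now take an edge $uv$ with $t(v)=t(u)+1$. If $v\in C$, then both ends are allocated to $t(v)$. Otherwise $u\in C$, and both ends are allocated to $t(u)=t(v)+2$. In either case they share a hub that is near one of them, and routing through it costs $4-\alpha$. The total cost is at most $K+\alpha|C|$, which proves (1).

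The instance is built in polynomial time, and its optimal cost determines $\tau(\Gamma)$. By Lemma 2.1, the fixed-hub version is NP-hard.

If the hubs are to be chosen, use the same instance with $F_v=K+|V|+1$ for every $v\in V$. Any hub set other than $H$ then costs more than (1), so the optimal cost is unchanged. □

For $p=2$, the hub set determines the allocation, and the problem is solved by trying all pairs of hubs. Thus $p=3$ is best possible in Theorem 2.2, unless P = NP.

## 3 Extension to $r$ Allocations

Mokhtar et al. [7] outline an induction that extends their theorem to $r$ allocations per node. Each step adds one hub, so it reaches the cases $p\ge r+2$. The proof above needs no induction and also covers $p=r+1$.

**Corollary 3.1.** *Fix integers $r$ and $p$ with $2\le r<p$. Theorem 2.2 remains true with $p$ hubs in place of three when every node must be allocated to exactly $r$ hubs. The same holds when every node must be allocated to at least one and at most $r$ hubs.*

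*Proof.* Add $p-3$ hubs to the instance above, each at distance $2$ from all other nodes. Choose a set $R$ of $r-2$ of these hubs, and send one unit from every vertex to every hub of $R$. The far hubs of $v$ are now defined to be the $r$ hubs to which it sends flow. Put $K=2r|V|+(4-\alpha)|E|$.

For the lower bound, let $X$ be the set of vertices that are not allocated to all of their far hubs. A vertex outside $X$ has no allocation left for any other hub, so the same path estimates give a total cost of at least $K+\alpha\,\tau(\Gamma)$.

For the upper bound, add $R$ to each set $S_v$ defined above, and allocate each hub to itself and to $r-1$ others. Each new demand costs $2$, so (1) holds with the new value of $K$. The version in which the hubs are chosen follows as before. □

## 4 Conclusions

We have shown that the NP-hardness of U2ApHMP follows from one explicit formula: on the instances constructed here, the optimal cost is an affine function of the vertex cover number. The formula also settles the role of the number of hubs. For fixed $p\ge r\ge2$, allocating every node optimally to exactly $r$ of $p$ given hubs is NP-hard when $r<p$, while for $r=p$ there is only one allocation.
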